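# Optimal Learning Rate Schedules in Hindsight: The Critical Tuning Budget and the Scaling Law Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2026) determined the learning rate (LR) schedules that minimize the expected loss of one-pass SGD in power-law kernel regression. A schedule search run on a fixed data stream solves a different problem, because it minimizes the realized loss. We determine the best loss obtainable by selecting in hindsight among $2^m$ stable schedules. The result is sharp up to constants for every horizon $N$, budget $m$, source exponent $s>0$ and capacity exponent $q>1$. If $\mathcal E_N^*$ is the optimal expected loss, a phase transition occurs at $m_*=N\mathcal E_N^*$. Below this budget, tuning gains only a constant factor, even when the candidates are feedback rules that know the target. Above it, a new scaling law takes over, and schedules with at most $m$ constant pieces attain it. We also determine how much of the gain remains when the selection uses only training data. None remains on easy tasks, whereas a polynomial gain remains on hard tasks.

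## 1 Introduction

Theory usually chooses an LR schedule before the data are drawn. In power-law kernel regression, Li et al. (2026) solved this problem under a stability constraint. With $s_c=1-1/q$, they found power decay to be optimal on easy tasks ($s>s_c$) and a warmup–stable–decay shape on hard tasks ($s<s_c$). The resulting rate is
$$
\mathcal E_N^*:=N^{-\min\{s,\;sq/(sq+1)\}}.
$$

An experimenter who fixes the data order, tries many schedules and keeps the best run takes the minimum and the expectation in the opposite order:
$$
\min_{\eta}\ \mathbb E\,\mathcal E(\theta_N^\eta)
\qquad\text{versus}\qquad
\mathbb E\min_{\eta\in\mathcal D}\ \mathcal E(\theta_N^\eta).
$$
The searched family $\mathcal D$ can be enormous even when the search is cheap. For instance, keeping or rolling back each of $m$ blocks of training selects among $2^m$ schedules at the cost of one run. We therefore ask: *how large can a schedule search be before it changes the scaling law, and which law replaces it?*

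**Our contributions.**

- **The critical tuning budget is $m_*=N\mathcal E_N^*$ bits.** This is $N^{1/(sq+1)}$ on easy tasks and $N^{1-s}$ on hard tasks. Tuning improves the loss by an unbounded factor exactly when $m/m_*\to\infty$.

- **A sharp scaling law holds above this budget.** For $s<2$ the optimal loss is $m^{-sq}+(Nm)^{-s/(2-s)}$. Smoother targets follow a saturated law, which we also determine. Budgets beyond $m=N$ give no further improvement in rate.

- **Feedback does not improve the rate.** We prove a sharp lower-tail bound for the final loss under every stable LR rule that depends on the past. It also shows that selecting seeds and selecting schedules obey the same law.

- **On hard tasks, a gain needs no validation data.** We give the optimal rate at every budget for selection from the training data alone.

## 2 Related work

**Optimal LR schedules.** Li et al. (2026) build on the functional scaling law of Li et al. (2025). Bordelon and Mori (2026) obtain the same two phases by optimal control. Wen et al. (2026) prove upper and lower bounds for bounded schedules in discrete SGD. These works are the closest to ours. They concern schedules that are independent of the training stream, which is our case $m=0$. Momentum and repeated passes can improve on $N^{-s}$ by changing the algorithm (Bordelon and Mori, 2026; Pillaud-Vivien et al., 2018). We keep the algorithm, the data order and the stability constraint fixed.

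**Search and selection.** Maclaurin et al. (2015) and Engstrom et al. (2025) optimize schedules with many parameters by differentiating through training. Picard (2021) measures the effect of selecting seeds. That choosing or reordering examples can steer SGD is known from machine teaching (Liu et al., 2017) and ordering attacks (Shumailov et al., 2021). To our knowledge, no earlier work gives the attainable risk as a function of the size of the search.

**Techniques.** Controlling selection bias by relative entropy follows Russo and Zou (2016). Conditioning on a rare event and applying the chain rule is in the spirit of Marton (1986). Our pathwise energy bound is the classical one for the Widrow–Hoff rule (Cesa-Bianchi et al., 1996). Greedy descent of a quadratic potential comes from vector balancing (Spencer, 1977).

## 3 Learning setup and tuning budget

**Notation.** The constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on the constants in Assumptions 1 and 2. We take $N$ sufficiently large throughout. For a sequence $u$, we write $u_S$, $u_{\le J}$ and $u_{>J}$ for its restrictions.

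### 3.1 Power-law kernel regression

The features are $\phi_j=\sqrt{\lambda_j}\,g_j$ and the labels are $y=\langle b,g\rangle+\epsilon$. The noise $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $g$. Put $H=\operatorname{diag}(\lambda_j)$, with $\lambda_j$ non-increasing.

**Assumption 1 (Power laws).** We have $\sigma\asymp1$, $\lambda_j\asymp j^{-q}$ and $b_j^2\asymp j^{-1-sq}$, where $q>1$ and $s>0$.

**Assumption 2 (Features and stability).** The $g_j$ are independent and centered, with unit variance and $|g_j|\le M$. All LRs lie in $[0,\bar\eta]$, where $\bar\eta>0$ is a constant with $\bar\eta M^2\operatorname{tr}H<2$.

The last condition makes every update non-expansive. Uniformly distributed $g_j$ satisfy both Assumption 2 and the hypercontractivity assumption of Li et al. (2026).

One-pass SGD starts at $\theta_0=0$ and uses $N$ i.i.d. samples $(g_k,y_k)$. In the coordinates $w_k=H^{1/2}\theta_k$, it reads
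$$
w_{k+1}=w_k+\alpha_kHg_k,\qquad \alpha_k=\eta_kr_k,\qquad r_k=y_k-\langle w_k,g_k\rangle. \tag{1}
$$
The excess risk is $\mathcal E(\theta_k)=\frac12\|v_k\|^2$, where $v_k=w_k-b$. Let $\mathcal F_k$ be generated by the samples before step $k$.

We use two results from Li et al. (2026, Appendix C). First, for a deterministic schedule bounded by a sufficiently small constant,
$$
\mathbb E v_{k,j}^2\le e^{-2\lambda_j\sum_{i<k}\eta_i}\,b_j^2+C\lambda_j^2\sum_{i<k}\eta_i^2. \tag{2}
$$
Second, a power-decay schedule attains $\mathbb E\,\mathcal E(\theta_N)\lesssim\mathcal E_N^*$. Their proof uses the source condition only through $\sum_jb_j^2e^{-2\lambda_jt}\lesssim(1+t)^{-s}$, which Assumption 1 implies.

### 3.2 Tuning budget

The optimal loss with a budget of $m$ bits is
$$
\mathcal R(N,m):=\inf_{\mathcal D\subset[0,\bar\eta]^N,\ |\mathcal D|\le2^m}\ \mathbb E\min_{\eta\in\mathcal D}\mathcal E(\theta_N^\eta).
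$$
The family is fixed in advance, and all its members run on the same stream. The winner is chosen by population risk, as with an ideal validation set. We write $\mathcal R(N,\infty)$ for the case $\mathcal D=[0,\bar\eta]^N$.

## 4 Optimal schedules in hindsight

Let $m_*=N\mathcal E_N^*$. For $m_*\le m\le N$, define
$$
\rho(N,m)=
\begin{cases}
m^{-sq}+(Nm)^{-s/(2-s)},& s<2,\\[2pt]
m^{-2q}\log(em/m_*),& s=2,\\[2pt]
m^{-2q}(m/N)^{1-2/s},& s>2.
\end{cases}
$$
This function decreases in $m$ and satisfies $\rho(N,m_*)\asymp\mathcal E_N^*$ and $\rho(N,m)\ge m^{-sq}$.

> **Theorem 1 (Scaling law for schedule tuning).** Under Assumptions 1 and 2:
>
> - **Subcritical budget** ($0\le m\le m_*$): $\ \mathcal R(N,m)\asymp\mathcal E_N^*$.
> - **Supercritical budget** ($m_*\le m\le N$): $\ \mathcal R(N,m)\asymp\rho(N,m)$. This is attained by a family of schedules with at most $m$ constant pieces.
> - **Saturated budget** ($N\le m\le\infty$): $\ \mathcal R(N,m)\asymp\rho(N,N)$.

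The lower bounds are proved in Appendix A and the upper bounds in Appendix B. The table compares the two ends of the law.

| Task | Fixed schedule | Critical budget | Unlimited tuning |
|---|---|---|---|
| $s<s_c$ | $N^{-s}$ | $N^{1-s}$ | $N^{-2s/(2-s)}$ |
| $s_c\le s\le 2s_c$ | $N^{-sq/(sq+1)}$ | $N^{1/(sq+1)}$ | $N^{-2s/(2-s)}$ |
| $2s_c<s<2$ | $N^{-sq/(sq+1)}$ | $N^{1/(sq+1)}$ | $N^{-sq}$ |
| $s>2$ | $N^{-sq/(sq+1)}$ | $N^{1/(sq+1)}$ | $N^{-2q}$ |

Three different obstructions produce these rates.

- **Dimension.** With $m$ bits, a search can correct about $m$ spectral directions. The remaining target energy is $m^{-sq}$.
- **Stability.** The LR ceiling limits how far the search can move the flat directions. This gives $(Nm)^{-s/(2-s)}$, which dominates on hard tasks. With enough tuning, the ceiling also matters on the easy tasks $s_c<s<2s_c$, where it is inactive for fixed schedules.
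- **Residual noise.** For $s>2$, the main error is the noise that training puts into directions the search cannot correct.

## 5 Feedback, seeds and parametric families

A *feedback rule* chooses an $\mathcal F_k$-measurable $\eta_k\in[0,\bar\eta]$. It may use the target, an independent validation set and independent randomness. Reducing the LR when the validation loss stalls is one example.

> **Theorem 2 (Lower tail of the final loss).** Let $m_*\le m\le N$. Every feedback rule satisfies
> $$\mathbb P\big(\mathcal E(\theta_N)\le c\,\rho(N,m)\big)\le e^{-m}.$$
> Some deterministic schedule satisfies $\mathbb P\big(\mathcal E(\theta_N)\le C\rho(N,m)\big)\ge2^{-m-1}$.

Taking $m=m_*$ shows that the rate $\mathcal E_N^*$ is optimal among all feedback rules.

By a union bound, the best of any $2^m$ runs has loss at least $c\rho(N,m)$ with probability at least $1-(2/e)^m$. This holds however their seeds are coupled. Conversely, running one suitable schedule on $2^m$ independent streams reaches $C\rho(N,m)$ with probability at least $1/3$.

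**Corollary 3 (Counting parameters).** Fix $a>0$. Let $\mathcal P\subset[0,\bar\eta]^N$ be either the set of schedules with at most $d$ constant pieces, or an $N^a$-Lipschitz image of $[0,1]^d$ in the sup norms. Then, with a constant that also depends on $a$,
$$
\mathbb E\min_{\eta\in\mathcal P}\mathcal E(\theta^\eta_N)\gtrsim\mathcal R(N,d\log N).
$$
In the piecewise-constant case with $m_*\le d\le N$, the left side is also $\lesssim\mathcal R(N,d)$.

Tuning a peak LR, a decay ratio and a decay exponent on one seed therefore cannot change the rate. A piecewise-constant search starts to change it at $m_*$ pieces, up to one logarithmic factor. The gain belongs to that stream: on fresh data, the selected schedule again has loss $\gtrsim\mathcal E_N^*$.

## 6 Tuning on the training data alone

Theorem 1 can beat the minimax rate $N^{-sq/(sq+1)}$ because validation passes information about the target into the schedule. To remove this effect, we now let the selection use only the training samples, $H$ and the constants in the assumptions.

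> **Theorem 4 (Selection without validation).** Let $m_*\le m\le N$ and $\tilde\rho=N^{-sq/(sq+1)}+\rho(N,m)$.
>
> - Some family of at most $2^m$ schedules and some such selection achieve $\mathcal E(\theta_N)\lesssim\tilde\rho$ with probability at least $9/10$, for every target satisfying Assumption 1.
> - For every such family and selection, some choice of signs of the $b_j$ gives $\mathcal E(\theta_N)\gtrsim\tilde\rho$ with probability at least $1/2$.

On easy tasks, the entire gain in Theorem 1 thus comes from validation. On hard tasks, a polynomial improvement over $N^{-s}$ is available from the training data. With $m=N$, the minimax rate is reached exactly when $s\ge\frac23s_c$.

The construction steers SGD toward a pilot estimate. It identifies what a schedule can accomplish and is not proposed as a better estimator.

## 7 Proof sketches and interpretation

This section is heuristic. The appendices contain the proofs.

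**Lower bounds.** On a band $S$ of directions, put $z_k=(H^{-1}v_k)_S$, so that $z_{k+1}=z_k+\alpha_kg_{k,S}$. Let $A=\sum_k\alpha_k^2$. If the band is too flat for ordinary SGD to learn, then typically
$$
\|z_N\|^2\asymp\|z_0\|^2+|S|A,
$$
which is unlearned signal plus unforgotten noise. Conditioning on an event of probability $e^{-m}$ can shift $z_N$ by only about $\sqrt{mA}$.

Removing the noise therefore requires $m\gtrsim|S|$, and removing the signal requires $mA\gtrsim\|z_0\|^2$. Stability gives $A\lesssim N$. On $S=(J,2J]$ the two requirements become $J\lesssim m$ and $J^{q(2-s)}\lesssim Nm$, and the unlearned signal is $J^{-sq}$.

**Upper bounds.** Split the stream into blocks of length $B=N/m$. A block at LR $h$ moves $z$ by about $h\sqrt B$ in any given direction. Keeping only the favorable blocks yields a total displacement of $h\sqrt{Nm}$, which matches the lower bound.

An error that is uniform in the $z$ coordinates costs most in the sharp directions. We therefore repeat the procedure on fewer directions at smaller LRs. These later stages play the role of the decay phase.

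## 8 Conclusion and discussion

The rates found by optimizing the expected loss survive arbitrary stable feedback and up to $N\mathcal E_N^*$ bits of hindsight. Beyond that budget, the size of the search enters the scaling law alongside the sample size. Two questions remain.

- **What happens with unbounded features?** Our upper bounds use only hypercontractivity, so they cover Gaussian features. The lower bounds use Assumption 2. With Gaussian features, a search could select samples on which a step below the ceiling is expansive.
- **Can the logarithm in Corollary 3 be removed?** It comes from discretizing real parameters and is absent when the budget is counted in bits.

# Appendix

## A Proof of the lower bounds in Theorems 1 and 2

Fix a feedback rule, and condition on any randomness it uses that is independent of the stream.

### A.1 Step 1: Bounding the energy of the updates

Let $\delta=2-\bar\eta M^2\operatorname{tr}H>0$. Since $\theta_{k+1}=\theta_k+\eta_kr_k\phi_k$ and $\langle\theta_k,\phi_k\rangle=y_k-r_k$,
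$$
\|\theta_{k+1}\|^2-\|\theta_k\|^2\le\eta_k(2r_ky_k-\delta r_k^2)\le\eta_k\Big(\frac2\delta y_k^2-\frac\delta2r_k^2\Big).
$$
Summing gives, on every stream and for every schedule in $[0,\bar\eta]^N$,
$$
\max_k\|\theta_k\|^2+\sum_k\alpha_k^2\lesssim\sum_ky_k^2. \tag{3}
$$
The labels are i.i.d. and sub-Gaussian. Hence $\sum_ky_k^2\le CN$ outside an event of probability at most $e^{-2N}$.

### A.2 Step 2: Bounding the drift created by a rare event

**Lemma A.1.** Let $\Omega\in\mathcal F_N$ satisfy $\mathbb P(\Omega)\ge e^{-\mu}$, and suppose $\sum_k\alpha_k^2\le A$ on $\Omega$. Let $x_k$ be $\mathcal F_k$-measurable vectors with $\|x_k\|\le1$ and $|\langle x_k,v_k\rangle|\le\omega$. Then
$$
\Big|\mathbb E\Big[\sum_k\alpha_k\langle x_k,g_k\rangle\,\Big|\,\Omega\Big]\Big|\le C\big(\omega\sqrt{NA}+\sqrt{\mu A}\big).
$$

*Proof.* Let $Q=\mathbb P(\cdot\mid\Omega)$, and let $Q_k$ be the law of sample $k$ given $\mathcal F_k$ under $Q$. Let $d_k$ be the relative entropy of $Q_k$ with respect to the sampling law $P$. The chain rule gives $\sum_k\mathbb E_Qd_k\le\mu$.

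Fix the past. Put $\varsigma^2=\sigma^2+\|v_k\|^2$ and $Z=\langle x_k,g_k\rangle$. Under $P$, both $r_k/\varsigma$ and $Z$ have bounded sub-Gaussian norm. Thus each $F\in\{r_k^2/\varsigma^2,\ r_kZ/\varsigma,\ Z^2\}$ satisfies $\log\mathbb E_Pe^{t(F-\mathbb E_PF)}\le Ct^2$ for $|t|\le c$. The Donsker–Varadhan inequality yields
$$
|\mathbb E_{Q_k}F-\mathbb E_PF|\le\inf_{0<t\le c}(d_k/t+Ct)\le C(\sqrt{d_k}+d_k).
$$
Let $a_k^2=\mathbb E_{Q_k}\alpha_k^2$, and fix a small constant $d_0>0$.

- If $d_k\le d_0$, then $\mathbb E_{Q_k}r_k^2\ge\varsigma^2/2$, so $\eta_k\sigma\le\eta_k\varsigma\le\sqrt2a_k$. Since $\mathbb E_P[r_kZ]=-\langle x_k,v_k\rangle$, we also have $|\mathbb E_{Q_k}[r_kZ]|\le\omega+C\varsigma\sqrt{d_k}$.
- If $d_k>d_0$, then $\mathbb E_{Q_k}Z^2\le Cd_k$, and Cauchy–Schwarz gives $|\mathbb E_{Q_k}[\alpha_kZ]|\le Ca_k\sqrt{d_k}$.

In both cases, $|\mathbb E_{Q_k}[\alpha_kZ]|\le Ca_k(\omega+\sqrt{d_k})$. Sum over $k$ and apply Cauchy–Schwarz with $\sum_k\mathbb E_Qa_k^2\le A$. ∎

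### A.3 Step 3: Showing that the error in a flat band persists

For a finite set $S$, put $z_k=(v_{k,j}/\lambda_j)_{j\in S}$ and $\Lambda=\max_{j\in S}\lambda_j$.

**Lemma A.2.** There is a constant $c_1>0$ with the following property. Let $A>0$, $\mu\ge\log N$ and $Y^2=\|z_0\|^2+|S|A$. If
$$
\Lambda\sqrt{NA}\le c_1\qquad\text{and}\qquad\sqrt{\mu A}\le c_1Y, \tag{4}
$$
then
$$
\mathbb P\Big(A/2\le\sum_k\alpha_k^2\le A,\ \ \|z_N\|^2\le Y^2/8\Big)\le3e^{-\mu}.
$$

*Proof.* If $|S|A\le\|z_0\|^2$, let $\mathcal G$ be the whole sample space. Otherwise let $\mathcal G=\{\min_k\|g_{k,S}\|^2\ge|S|/2\}$. In the latter case, (4) gives $|S|\ge\mu/(2c_1^2)$. For small $c_1$, Hoeffding's inequality then gives
$$
\mathbb P(\mathcal G^c)\le Ne^{-|S|/(2M^4)}\le e^{-\mu}.
$$

Let $\Omega_0$ be the intersection of $\mathcal G$ with the event in the lemma. On $\Omega_0$,
$$
Y^2/4\le\|z_0\|^2+\sum_k\alpha_k^2\|g_{k,S}\|^2\le M^2Y^2.
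$$
Let $\tau$ be the first $k$ with $\|z_k\|>2MY$, or $N$ if there is none. Then
$$
\|z_\tau\|^2=\|z_0\|^2+\sum_{k<\tau}\alpha_k^2\|g_{k,S}\|^2+T,\qquad T:=2\sum_{k<\tau}\alpha_k\langle z_k,g_{k,S}\rangle.
$$
Split $\Omega_0$ into two events. Where $\|z_\tau\|\le2MY$, we have $\tau=N$ and $T\le-Y^2/8$. Where $\|z_\tau\|>2MY$, we have $T\ge3M^2Y^2$.

Suppose one of these events, call it $\Omega$, has probability at least $e^{-\mu}$. Apply Lemma A.1 with $x_k=\mathbf 1_{\{k<\tau\}}z_k/(2MY)$ and $\omega=2M\Lambda Y$. By (4),
$$
|\mathbb E[T\mid\Omega]|\le CY\big(\Lambda Y\sqrt{NA}+\sqrt{\mu A}\big)\le Cc_1Y^2.
$$
For small $c_1$ this contradicts the bounds on $T$. Hence $\mathbb P(\Omega_0)\le2e^{-\mu}$. ∎

When $\|z_N\|^2>Y^2/8$, the excess risk is at least $\min_{j\in S}\lambda_j^2\,Y^2/16$. For $S=(J,2J]$ we have $\|z_0\|^2\asymp J^{q(2-s)}$, so this reads
$$
\mathcal E(\theta_N)\gtrsim J^{-sq}+J^{1-2q}A. \tag{5}
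$$

### A.4 Step 4: Choosing the bands

Let $m_*\le m\le N$, $\mu=2m$ and $\rho=\rho(N,m)$. If $\sum_k\alpha_k^2\le N^{-2}$, then $\|w_N\|\lesssim N^{-1/2}$ and the risk is $\gtrsim1$. By Step 1, it remains to treat $O(\log N)$ dyadic levels $A\le CN$, with $\sum_k\alpha_k^2\in[A/2,A]$. At each level we apply Lemma A.2 to at most two deterministic bands.

**A band for every $s$.** Take $S=(J,2J]$ with $J=\lceil C'\max\{m,(NA)^{1/(2q)}\}\rceil$. Condition (4) holds for a large constant $C'$. If the second entry of the maximum is larger, then (5) gives
$$
\mathcal E(\theta_N)\gtrsim J/N\ge m_*/N\gtrsim\rho.
$$
Otherwise $J\asymp m$. In either case,
$$
\mathcal E(\theta_N)\gtrsim\min\{\rho,\ m^{-sq}+m^{1-2q}A\}. \tag{6}
$$

**A second band for $s<2$.** Take $S=(J,2J]$ with $J=\lceil C'(Nm)^{1/(q(2-s))}\rceil$. Since $m\ge m_*\ge N^{1-s}$, we have $J^q\ge(C')^qN$. Also $\|z_0\|^2\gtrsim(C')^{q(2-s)}Nm$. As $A\le CN$, condition (4) holds for large $C'$. Then (5) gives $\mathcal E(\theta_N)\gtrsim(Nm)^{-s/(2-s)}$. Together with (6), this yields $\mathcal E(\theta_N)\gtrsim\rho$.

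**A second band for $s\ge2$.** Put $\Gamma=m^{2q}\rho$, and let $c_2$ be a small constant. If $mA\ge c_2\Gamma$, then (6) suffices. Otherwise take
$$
j_1=(N\Gamma/m)^{1/(2q)}\ge1,\qquad S=\{j:j_1\le j\le4m\}.
$$
For $s>2$, we have $j_1=(N/m)^{1/(sq)}\le m$ and $j_1^{q(2-s)}=\Gamma$. For $s=2$, put $x=m/m_*$. Then $(m/j_1)^{2q}=x^{2q+1}/\log(ex)$, so $m/j_1\ge x$. In both cases,
$$
\|z_0\|^2\asymp\sum_{j\in S}j^{q(2-s)-1}\gtrsim\Gamma,\qquad \Lambda^2NA\lesssim mA/\Gamma\le c_2.
$$
Thus (4) holds for small $c_2$, and $\mathcal E(\theta_N)\gtrsim m^{-2q}\Gamma=\rho$.

The exceptional events have total probability at most $e^{-2N}+C(\log N)e^{-2m}\le e^{-m}$. This proves the first claim of Theorem 2. A union bound gives $\mathcal R(N,m)\gtrsim\rho$. Monotonicity in $m$ then gives $\mathcal R(N,m)\gtrsim\mathcal E_N^*$ for $m\le m_*$.

### A.5 Step 5: Passing to unlimited tuning

Take $m=N$ and the bands of Step 4. For each band, let $G$ be the $|S|\times N$ matrix with columns $g_{k,S}$, so that $z_N=z_0+G\alpha$. With probability at least $1-3e^{-N}$,
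$$
\|G^\top z_0\|\le C\sqrt N\|z_0\|,\qquad \|G\alpha\|\ge(\sqrt{|S|}-C\sqrt N)\|\alpha\|\quad\text{for all }\alpha\in\mathbb R^N.
$$
The first bound is Bernstein's inequality. The second is the smallest singular value bound for a matrix with independent, centered, isotropic sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1).

For small $c_1$, condition (4) now implies, simultaneously for all $\alpha$ with $A/2\le\|\alpha\|^2\le A$,
$$
\|z_0+G\alpha\|^2\ge\|z_0\|^2+|S|A/4-C\sqrt{NA}\,\|z_0\|-CNA>Y^2/8.
$$
Inequality (3) is also uniform over schedules. Step 4 therefore applies to all schedules at once and gives $\mathcal R(N,\infty)\gtrsim\rho(N,N)$. ∎

## B Proof of the upper bounds in Theorems 1 and 2

### B.1 Step 1: Defining the steering rule

The rule takes an aim $\hat b\in\ell^2$, a block length $B\ge1$, a cutoff $J=2^L$ and numbers $n,D>0$. Write $u=w-\hat b$, $e=\hat b-b$ and $\Delta=J^{-q}D$. Define
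$$
J_\ell=2^{-\ell}J,\quad n_\ell=2^{-\ell}n,\quad D_\ell=2^{-(q+1)\ell}D,\quad h_\ell=\frac{D_\ell}{n_\ell\sqrt B},\quad\gamma_\ell=n_\ell h_\ell,
$$
and, for $0\le\ell\le L$,
$$
\Phi_\ell(u)=\sum_{j\le J_\ell}(\lambda_j^{-2}+\gamma_\ell\lambda_j^{-1})u_j^2,\qquad V_\ell(u)=\big(\Delta^2+\|u_{>J_\ell}\|^2\big)^{1/2}.
$$

**Rule.** Go through the stages $\ell=0,\dots,L$. While $\Phi_\ell(u)>D_{\ell+1}^2$, run the next $B$ samples at LR $h_\ell$. Keep the result if $\Phi_\ell$ has decreased, and otherwise assign that block LR zero. After stage $L$, use LR zero.

The decisions depend on $\hat b$ only through $\hat b_{\le J}$.

**Proposition B.1.** There are constants $\nu\in(0,\bar\eta]$ and $C_1$ with the following property. Suppose that
$$
J\le\nu n,\qquad D\le\nu n\sqrt B,\qquad\sqrt B\|e\|\le\nu,\qquad C_1\Delta\le1, \tag{7}
$$
and that the starting point satisfies
$$
2(1+\|u\|)\,\|H^{-1}u_{\le J}\|\le D,\qquad\|u_{>J}\|\le\Delta. \tag{8}
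$$
Then all LRs are at most $\nu$. With probability at least $19/20$, the rule ends within $C_1n$ blocks at a point with $\|u\|\le C_1\Delta$.

### B.2 Step 2: Estimating the gain from one block

**Lemma B.2.** Let $X_0=0,X_1,\dots,X_B$ be a supermartingale. Let $t>0$, $p\in(0,1]$ and $\chi=t\sqrt B$. Suppose $\mathbb P(|X_{k+1}-X_k|\ge t\mid\mathcal F_k)\ge p$ on $\{|X_k|\le\chi\}$. Then $\mathbb EX_B^-\ge p\chi/10$, where $x^-=\max\{-x,0\}$.

*Proof.* Define $F$ by $F(0)=0$, with $F'=-4$ below $-2\chi$, $F'=0$ above $2\chi$, and $F'$ linear in between. Then $F$ is convex and non-increasing, and $F(x)\le4x^-$. Since $F''=1/\chi$ on $(-2\chi,2\chi)$ and $t\le\chi$,
$$
\mathbb E[F(X_{k+1})-F(X_k)]\ge\frac{pt^2}{2\chi}\,\mathbb P(|X_k|\le\chi).
$$
Because $\mathbb EX_k\le0$ and $X^-$ is a submartingale, $\mathbb E|X_k|\le2\mathbb EX_B^-$. Summing over $k$ and using Markov's inequality gives $4\mathbb EX_B^-\ge p\chi/2-p\,\mathbb EX_B^-$. ∎

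**Lemma B.3.** Assume the first three conditions in (7), with $\nu$ sufficiently small. Let $u_0,\dots,u_B$ be a trial block of stage $\ell$. Suppose it starts at a fixed $u_0$ with $D_{\ell+1}^2<\Phi_\ell(u_0)\le D_\ell^2$ and $V_\ell(u_0)\le1$. Put $R=B^{-1}\sum_{k<B}\mathbb Er_k^2\ge\sigma^2$. Then
$$
\mathbb E\big(\Phi_\ell(u_0)-\Phi_\ell(u_B)\big)^+\ge\frac{cD_\ell^2R}{n_\ell},\qquad
\mathbb E\big(V_\ell(u_B)-V_\ell(u_0)\big)^+\le\frac{C2^{-\ell}\Delta R}{n_\ell}.
$$

*Proof.* Put $\Delta'=J_\ell^{-q}D_\ell=2^{-\ell}\Delta\le1$, and then drop the subscript $\ell$. The constants in this proof do not depend on $\nu$. We have
$$
h\le\nu,\qquad J+\gamma\le2\nu n,\qquad n\ge1/\nu,\qquad h^2B=D^2/n^2,\qquad h\gamma B=D^2/n.
$$
For every $\mathcal F_k$-measurable vector $x$,
$$
\mathbb E[r_k\langle x,g_k\rangle\mid\mathcal F_k]=-\langle x,u_k+e\rangle,\qquad
\mathbb E[r_k^2\langle x,g_k\rangle^2\mid\mathcal F_k]\le C\|x\|^2\,\mathbb E[r_k^2\mid\mathcal F_k]. \tag{9}
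$$

**(i) The uncontrolled directions.** Let $\xi_i=r_ig_i+u_i+e$, which is coordinatewise a martingale difference. Unrolling (1) gives
$$
u_{k,>J}=(I-hH)^ku_{0,>J}+\zeta_k,\qquad\zeta_k=h\sum_{i<k}(I-hH)^{k-1-i}H(\xi_i-e)_{>J}.
$$
We have $h\lambda_1\le1$, $B^2\|e\|^2\lesssim BR$ and $\sum_{j>J}\lambda_j^2\lesssim J^{1-2q}$. By (9), for every fixed unit vector $x$,
$$
\mathbb E\langle x,\zeta_k\rangle^2\le\frac{C\Delta'^2R}{n^2},\qquad
\mathbb E\|\zeta_k\|^2\le\frac{CJ\Delta'^2R}{n^2}\le\frac{C\nu\Delta'^2R}{n}. \tag{10}
$$
Take $x$ parallel to $(I-hH)^Bu_{0,>J}$. Concavity of the square root gives
$$
V(u_B)-V(u_0)\le|\langle x,\zeta_B\rangle|+\|\zeta_B\|^2/(2\Delta).
$$
Since $\sqrt R\lesssim R$, the second claim follows from (10).

Let $W=B^{-1}\sum_{k<B}\mathbb E\|u_{k,\le J}\|^2$. From $\mathbb Er_k^2=\sigma^2+\mathbb E\|u_k+e\|^2$ and (10), we get $R\le C+2W+C\nu R$. All second moments are finite, so for small $\nu$,
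$$
R\le C(1+W). \tag{11}
$$

**(ii) Decomposing the potential.** Write $\Phi_k=\Phi(u_k)$, and set
$$
a_k=(H^{-1}+\gamma)u_{k,\le J},\qquad\beta_k=h\big(2\sqrt{\Phi_k}\,\|e\|+\gamma\|e\|^2\big).
$$
Then $\Phi_k=\Phi_0+X_k+U_k$, where $X_0=U_0=0$ and
$$
X_{k+1}-X_k=2hr_k\langle a_k,g_k\rangle-\beta_k,\qquad
U_{k+1}-U_k=h^2r_k^2\sum_{j\le J}(1+\gamma\lambda_j)g_{k,j}^2+\beta_k.
$$
The process $U$ is non-decreasing. Moreover,
$$
\langle a_k,u_k\rangle\ge\gamma\|u_{k,\le J}\|^2,\qquad 2h|\langle a_k,e\rangle|\le\beta_k+h\gamma\|u_{k,\le J}\|^2.
$$
By (9), $X$ is therefore a supermartingale, and
$$
\mathbb EX_B^-\ge-\mathbb EX_B\ge h\gamma BW=D^2W/n. \tag{12}
$$

To bound $U$, use $2\sqrt{\Phi_k}\le D+\Phi_k/D$, $\ \mathbb E\Phi_k\le D^2+\mathbb EU_B$ and $hB\|e\|\le\nu D/n$. These give
$$
\mathbb EU_B\le Ch^2B(J+\gamma)R+\frac\nu n\big(3D^2+\mathbb EU_B\big),
$$
and hence
$$
\mathbb EU_B\le C\nu D^2R/n. \tag{13}
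$$

**(iii) Using the fluctuations.** Apply Lemma B.2 with $t=hD$, so that $\chi=D^2/n\le\nu D^2$. On $\{|X_k|\le\chi\}$, for small $\nu$,
$$
\|a_k\|^2\ge\Phi_k\ge\Phi_0-\chi\ge cD^2.
$$
The Paley–Zygmund inequality gives $|\langle a_k,g_k\rangle|\ge cD$ with conditional probability at least $c$. Given also $g_k$, the increment of $X$ is Gaussian with standard deviation $2h\sigma|\langle a_k,g_k\rangle|$. It therefore exceeds $t$ in absolute value with probability bounded below. Lemma B.2 yields $\mathbb EX_B^-\ge cD^2/n$.

Combining this with (11) and (12) gives $\mathbb EX_B^-\ge cD^2R/n$. Finally, $(\Phi_0-\Phi_B)^+\ge X_B^--U_B$, so (13) proves the first claim for small $\nu$. ∎

### B.3 Step 3: Proof of Proposition B.1

By Cauchy–Schwarz, $\gamma_0\le D$ and (8), the starting point satisfies
$$
\Phi_0(u)\le\|H^{-1}u_{\le J}\|^2+D\|u\|\,\|H^{-1}u_{\le J}\|\le D^2.
$$
Kept blocks decrease the potential, and $\Phi_{\ell+1}\le\Phi_\ell$. Hence $\Phi_\ell\le D_\ell^2$ at every block boundary of stage $\ell$.

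For the analysis, run the rule on an infinite stream. Abort at the first block boundary where the current value of $V$ exceeds $1$. Lemma B.3 then applies, conditionally on the past, to every block that is tried.

The total decrease of $\Phi_\ell$ in stage $\ell$ is at most $D_\ell^2$. The first claim of Lemma B.3 therefore gives
$$
\mathbb E\sum_{\text{blocks of stage }\ell}R\le Cn_\ell.
$$
Since $R\ge\sigma^2$, the expected total number of blocks is at most $Cn$.

By the second claim, the increases of $V$ within stage $\ell$ have expected sum at most $C2^{-\ell}\Delta$. Passing to stage $\ell+1$ raises $V$ by at most $\lambda_{J_{\ell+1}}D_{\ell+1}\le C2^{-\ell}\Delta$. Initially $V\le\sqrt2\Delta$, so $\mathbb E\sup V\le C\Delta$.

By Markov's inequality, with probability at least $19/20$, at most $40Cn$ blocks are used and $\sup V\le40C\Delta$. For large $C_1$, condition (7) excludes an abort on this event. At the end, $J_L=1$ and $|u_1|\le\lambda_1D_{L+1}\lesssim\Delta$. Hence $\|u\|\le C_1\Delta$. ∎

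### B.4 Step 4: Constructing the family

For $m\le m_*$, power decay suffices. Let $m_*\le m\le N$, $B=\lfloor N/m\rfloor$ and $\rho=\rho(N,m)$.

**Claim.** Let $\sqrt m\le K\le m$ be an integer. There are at most $8^K$ schedules on a segment of $2K$ blocks with the following property. With probability at least $1/2$, one of them takes $w=0$ to a point of risk at most $C(m/K)^C\rho$.

We steer on the last $K$ blocks, with $\hat b=b$ and $n=K/C_1$. The parameters chosen below are deterministic. The resulting schedule is thus determined by the keep-or-discard decisions and the non-decreasing sequence of stages. There are at most $2^K\binom{K+L+1}{K}\le8^K$ possibilities.

*Case $s<2$.* Use LR zero on the first $K$ blocks, so that $u=-b$. Set $D=C_2J^{q(1-s/2)}$, where $C_2$ is large enough for (8). Let $J$ be the largest power of two satisfying the first two conditions in (7). Then
$$
\Delta^2\asymp J^{-sq}\asymp K^{-sq}+(K^2B)^{-s/(2-s)}\lesssim(m/K)^C\rho.
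$$
Since $K\ge\sqrt{m_*}$, we also have $\Delta\to0$, so Proposition B.1 applies.

*Case $s\ge2$.* Let $J$ be the largest power of two at most $\nu n$. Put $t=B^{1/s}$ and $\Gamma=m^{2q}\rho$. On the first $K$ blocks, use the constant LR $t/(KB)\le1/K$. By (2), the resulting error satisfies
$$
\mathbb Eu_j^2\le e^{-2\lambda_jt}b_j^2+C\lambda_j^2t^{2-s}/K.
$$
The sum $\sum_{j\le J}e^{-2\lambda_jt}j^{q(2-s)-1}$ is $\lesssim t^{2-s}$ for $s>2$. For $s=2$, it is $\lesssim1+\log_+(m/t^{1/q})$. In both cases it is $\lesssim\Gamma$, and $t^{2-s}\lesssim\Gamma$ as well. Hence
$$
\mathbb E\|u\|^2\lesssim1,\qquad\mathbb E\|H^{-1}u_{\le J}\|^2\lesssim\Gamma,\qquad\mathbb E\|u_{>J}\|^2\lesssim J^{-sq}+J^{-2q}\Gamma.
$$
Take $D=C_2(\sqrt\Gamma+J^{q(1-s/2)})$. For large $C_2$, condition (8) holds with probability at least $3/4$. Condition (7) holds because $D\lesssim\sqrt{\log N}$ and $J\asymp K\ge\sqrt{m_*}$. Finally,
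$$
\Delta^2\lesssim K^{-2q}\Gamma+K^{-sq}\lesssim(m/K)^C\rho.
$$
Proposition B.1 now proves the claim.

**From probability to expectation.** Take disjoint segments of $2K_i$ blocks, where
$$
K_i=\lfloor m/(8i^2)\rfloor,\qquad1\le i\le i_0:=\lfloor m^{1/4}/4\rfloor.
$$
They fit in the stream, and each $K_i\ge\sqrt m$. Let $\mathcal D$ contain the zero schedule and the schedules of the claim for each segment, extended by zero outside that segment. Then $|\mathcal D|\le1+m8^{m/8}\le2^m$, and every member has at most $m$ constant pieces.

The segments succeed independently. Using the first successful one, and the zero schedule if none succeeds, gives
$$
\mathbb E\min_{\eta\in\mathcal D}\mathcal E(\theta_N^\eta)\lesssim\sum_{i\ge1}2^{-i}i^{C}\rho+2^{-i_0}\lesssim\rho.
$$
Together with Appendix A and monotonicity in $m$, this proves Theorem 1.

By Markov's inequality, with probability at least $1/2$ some member of $\mathcal D$ has risk at most $C\rho$. One fixed member therefore does so with probability at least $2^{-m-1}$. This completes the proof of Theorem 2. ∎

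## C Remaining proofs

### C.1 Proof of Corollary 3

For two schedules $\eta,\eta'$ on the same stream,
$$
\theta_{k+1}-\theta'_{k+1}=(I-\eta_k\phi_k\phi_k^\top)(\theta_k-\theta'_k)+(\eta_k-\eta'_k)r'_k\phi_k.
$$
The first operator has norm at most $1$, and (3) gives $|r'_k|^2\lesssim\sum_iy_i^2$. Thus
$$
\|w_N-w'_N\|^2\lesssim N^2\|\eta-\eta'\|_\infty^2\sum_iy_i^2.
$$
The family $\mathcal P$ has an $N^{-q-2}$-net of size at most $N^{Cd}$ in the sup norm. It follows that
$$
\mathcal R(N,Cd\log N)\le2\,\mathbb E\min_{\eta\in\mathcal P}\mathcal E(\theta_N^\eta)+CN^{-2q-1}.
$$
By Theorem 1, the left side is $\gtrsim N^{-2q}$ and is comparable to $\mathcal R(N,d\log N)$. This proves the lower bound. The upper bound is part of Theorem 1. ∎

### C.2 Proof of Theorem 4

**Upper bound.** For $s\ge s_c$, use power decay and Markov's inequality. For $s<s_c$, let $J$ be the largest power of two at most
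$$
c_3\min\big\{N^{1/(sq+1)},\ (Nm)^{1/(q(2-s))}\big\},
$$
where $c_3\le1$ is a small constant. Since $m\ge m_*\ge N^{1/(sq+1)}$, we have $J\le c_3m$.

Use LR zero on the first half of the stream. For $j\le J$, let $\hat b_j$ be the empirical mean of $y_kg_{k,j}$ on that half. For $j>J$, set $\hat b_j=b_j$. The rule never reads these coordinates. Since $\mathbb E\|e\|^2\lesssim J/N$, with probability at least $19/20$,
$$
\|e\|^2\le CJ/N\le CJ^{-sq}.
$$

On the second half, steer for $K=\lfloor m/3\rfloor$ blocks of length $B=\lfloor N/m\rfloor$, with $n=K/C_1$ and $D=C_2J^{q(1-s/2)}$. On the event above, (8) holds for a large $C_2$ that does not depend on $c_3$. Then (7) holds for small $c_3$, because $n\asymp m$, $n\sqrt B\asymp\sqrt{Nm}$ and $B\|e\|^2\le Cc_3$.

Proposition B.1 gives $\mathcal E(\theta_N)\lesssim J^{-sq}\lesssim\tilde\rho$ with total probability at least $9/10$. At most $8^K\le2^m$ schedules can occur.

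**Lower bound.** The term $\rho(N,m)$ follows from Theorem 2 for every target. The other term is the usual minimax bound, whose short proof we include.

Let $J=\lceil C'N^{1/(sq+1)}\rceil$, and give the coefficients in $S=(J,2J]$ independent uniform signs. Comparing with the model $b_S=0$ shows that the mutual information between the signs and the data is at most
$$
N\|b_S\|^2/(2\sigma^2)\lesssim NJ^{-sq}.
$$
If $\|w_N-b\|^2<\frac J4\min_{j\in S}b_j^2$, then $w_N$ has fewer than $J/4$ wrong signs on $S$. A fixed guess achieves this with probability at most $e^{-J/8}$. Fano's inequality therefore bounds the probability of this event by
$$
\frac{8(CNJ^{-sq}+\log2)}{J}\le\frac12
$$
for large $C'$. Hence some sign pattern has risk $\gtrsim J^{-sq}\asymp N^{-sq/(sq+1)}$ with probability at least $1/2$. Taking the larger of the two lower bounds completes the proof. ∎
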